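# Scatter-preserving sub-clusters for generalized discriminant analysis on undersampled problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalized discriminant analysis can be approximated by replacing each class with the centroids of its sub-clusters. Ye, Janardan, Park and Park proposed this on experimental grounds, with sub-clusters found by K-Means. We prove that a different choice of sub-clusters makes the approximation accurate for every data set.

Let $r\ge1$ bound the effective dimension of a class at a given level of regularization, and let $0<\varepsilon<1$. For every $s\ge10^4r/\varepsilon^2$ dividing the class size, the class splits into $s$ sub-clusters of equal size whose centroids, after one known rescaling, reproduce its regularized scatter matrix within $1\pm\varepsilon$ in every direction. With a common sub-cluster size for all classes, the regularized discriminant criterion is then minimized within a factor $1/(1-\varepsilon^2)$. No distributional or incoherence assumption is needed, and the order $r/\varepsilon^2$ is optimal.

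We also determine the sharp constant when each of the $s$ compressed columns may be a difference of two sub-cluster sums, of arbitrary sizes. As $r\to\infty$ with $r/s<1$ fixed, the scatter is preserved within the factors $(1\pm\sqrt{r/s})^2+o(1)$. Their ratio is optimal in the worst case, already without regularization. Both constructions take polynomial time, but neither is faster than the exact algorithm.

**Keywords:** Linear discriminant analysis, dimension reduction, centroids, spectral approximation, interlacing polynomials.

## 1 Introduction

In text mining, face recognition and gene expression analysis, the dimension of the data often exceeds the number of samples. The scatter matrices are then singular, and classical linear discriminant analysis does not apply. Ye, Janardan, Park and Park [22] replaced the inverse in the classical criterion by a pseudo-inverse and minimized the result with the generalized singular value decomposition (GSVD).

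The within-class factor in that decomposition has one column per data point. To make it smaller, [22] divides each class into sub-clusters by K-Means and keeps only their centroids. The resulting error rates were close to those of the exact algorithm, but no guarantee was given. This leaves a basic question: can a few centroids represent the scatter of an arbitrary class, and how many are needed?

Work on covariance loss suggests that very many are needed. For data in the unit ball, the best partition into $s$ groups loses order $1/\sqrt{\log s}$ of the covariance in Frobenius norm in the worst case [4, 10]. Discriminant analysis, however, depends on the shape of the within-class scatter and not on its scale. We will show that the loss can be made nearly proportional to the scatter itself.

Weighted selection gives another way to compress a scatter matrix of rank $d$. Batson, Spielman and Srivastava [3] select $s$ points and achieve the factors $(1\pm\sqrt{d/s})^2$. Up to constants, rank can be replaced by effective dimension [7]. These methods discard most points and choose a separate weight for each remaining one. The solution of the Kadison–Singer problem [14], now available in algorithmic form [9], removes the weights, but it requires every point to have small leverage. None of these methods produces centroids of large groups.

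CountSketch [5] does sum the points in groups, with random signs. When chosen without looking at the data, it needs order $d^2$ groups [16]. Li, Lin, Liu, Vakilian and Woodruff [12] obtain a number nearly linear in $d$ by isolating the points of high leverage, under the assumption that there are few of them.

This paper makes the following contributions.

1. Every class of effective dimension $r$ has a partition into $O(r/\varepsilon^2)$ sub-clusters of equal size whose rescaled centroids preserve its regularized scatter within $1\pm\varepsilon$ (Theorem 3.1, subject to divisibility). The construction is deterministic and uses no signs or individual weights.
2. With these sub-clusters, the compressed matrix of [22] has a worst-case guarantee, both for the regularized criterion and for the unregularized undersampled problem (Corollary 3.1).
3. If differences of sub-cluster sums are allowed, the factors $(1\pm\sqrt{r/s})^2+o(1)$ are attained for all data, as $r\to\infty$ with $r/s<1$ fixed (Theorem 4.1).
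4. A lower bound shows that the order in item 1 and the ratio of the factors in item 3 are optimal (Theorem 5.1).

Section 2 reviews the criterion. Sections 3 and 4 give the two constructions. Section 5 proves the lower bound and compares the methods, and Section 6 concludes.

## 2 Generalized discriminant analysis

The *scatter* of vectors $a_1,\dots,a_n\in R^m$ with centroid $c$ is $\sum_j(a_j-c)(a_j-c)^T$. We write $\preceq$ for the semidefinite order and $\|\cdot\|$ for the spectral norm. Running times count operations on real numbers.

Suppose the data form $k$ classes, with sizes $n_i$, centroids $c^{(i)}$ and scatters $S_i$. Put
$$S_w=\sum_iS_i,\qquad S_b=\sum_in_i(c^{(i)}-c)(c^{(i)}-c)^T=HH^T,$$
where $H$ has full column rank $\ell$. For $\lambda\ge0$, let $S_\lambda=S_w+\lambda I$ and consider minimizing
$$F^\lambda(G)=\operatorname{trace}\big((G^TS_bG)^+G^TS_\lambda G\big),\qquad G\in R^{m\times\ell},\quad\operatorname{rank}(G^TH)=\ell .$$
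For $\lambda=0$ this is the criterion of [22]. It is unchanged when $G$ is multiplied on the right by a nonsingular matrix. We may therefore impose $H^TG=I$, and then $F^\lambda(G)=\operatorname{trace}(G^TS_\lambda G)$.

Set $\lambda_i=\lambda n_i/n$. The *effective dimension* of class $i$ is
$$r_i=\operatorname{trace}\big(S_i(S_i+\lambda_iI)^+\big).$$
It is at most $\operatorname{rank}(S_i)$ and at most $\operatorname{trace}(S_i)/\lambda_i$, so it can be small even when $m>n$. To *whiten* class $i$ is to multiply its centered points by the square root of $(S_i+\lambda_iI)^+$. The whitened class has scatter at most $I$, with trace $r_i$.

If class $i$ has sub-clusters of sizes $n_{ij}$ and centroids $c_{ij}$, the approximation of [22] replaces $S_w$ by
$$\tilde S_w=\sum_{i,j}n_{ij}(c_{ij}-c^{(i)})(c_{ij}-c^{(i)})^T.\tag{1}$$

**Remark 2.1** K-Means does not preserve the shape of the scatter. Take the $2s$ points $(jL,\pm1)$, $1\le j\le s$, with $L$ large. The optimal $s$ sub-clusters are the vertical pairs, so the centroids lose the second coordinate for every $s$.

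The following form of the Kantorovich inequality relates spectral error to the criterion.

**Lemma 2.1** *Let $S_\lambda\succ0$ and $\alpha S_\lambda\preceq M\preceq\beta S_\lambda$, with $\alpha>0$. If $\tilde G$ minimizes the criterion with $M$ in place of $S_\lambda$, then*
$$F^\lambda(\tilde G)\le\frac{(\alpha+\beta)^2}{4\alpha\beta}\,\min F^\lambda .$$
*If $\alpha$ and $\beta$ are the extreme eigenvalues of $S_\lambda^{-1}M$, equality holds for some $H$ of rank one.*

**Proof** Change coordinates so that $S_\lambda=I$. Let $H=UR$ be a reduced QR factorization, and put $N=M^{-1}$ and $V=U^TNU$. Then $\tilde G=NUV^{-1}R^{-T}$ and $\min F^\lambda=\operatorname{trace}(R^{-1}R^{-T})$. Since $\alpha\beta N^2\preceq(\alpha+\beta)N-I$,
$$\alpha\beta\,V^{-1}U^TN^2UV^{-1}\preceq(\alpha+\beta)V^{-1}-V^{-2}\preceq\tfrac14(\alpha+\beta)^2I .$$
This gives the bound. For equality, take $H=\sqrt\alpha\,u+\sqrt\beta\,v$, where $u,v$ are unit eigenvectors of $M$ for $\alpha,\beta$. ∎

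## 3 Sub-clusters of equal size

We build the sub-clusters by repeatedly matching two families of vectors and adding the matched pairs. Each matching must change the scatter little in norm. It must also keep the trace from growing, since the trace governs the error of the next matching. A single determinant will control both quantities.

The method is that of interlacing families [13, 14]. Lemmas 3.1 and 3.2 are versions of the real-rootedness and quadrature theorems for permutations in [15, 8], and we prove them in the form needed here. Lemma 3.3 adapts the barrier argument of [2, 11]. The idea of computing expected polynomials of partial matchings is due to Cohen [6].

### 3.1 Real stable polynomials

A real polynomial is *stable* if it has no zero with all variables in the open upper half-plane. A real point is *above the roots* of $P$ if $P$ is positive at all points that are coordinatewise at least as large. We use the following published facts.

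* **(S1)** If the $A_i$ are positive semidefinite, then $\det(\sum_iz_iA_i)$ is stable or zero. The same holds after applying $1+c\,\partial_i$ to a stable polynomial, for real $c$, or after fixing a variable at a real value [14, 20].
* **(S2)** Above the roots of a stable $P$, the functions $\varphi_i=\partial_iP/P$ satisfy $\varphi_i\ge0$, $\partial_j\varphi_i\le0$ and $\partial_j^2\varphi_i\ge0$ for all $i,j$ [14].
* **(S3)** (Grace–Walsh–Szegő [20].) If $f$ is symmetric and affine in each variable, and $z_1,\dots,z_\nu$ lie in a half-plane, then $f(z_1,\dots,z_\nu)=f(z,\dots,z)$ for some $z$ in that half-plane.
* **(S4)** Let $f_1,\dots,f_N$ be monic of the same degree, with all convex combinations of any two real-rooted. Then they have a common interlacing. In particular, the second largest root of each is at most the largest root of their average [13].
* **(S5)** A *random swap* equals a fixed transposition with some probability, and the identity otherwise. A uniformly random permutation is a product of independent random swaps [15].

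### 3.2 Matching two families of vectors

Let $x_1,\dots,x_N$ and $y_1,\dots,y_N$ have centroids $\bar x,\bar y$ and scatters $T,W$, and put $\nu=N-1$. For a permutation $\pi$, the sums $x_i+y_{\pi(i)}$ have scatter $T+W+E_\pi$, where
$$E_\pi=\sum_i\big[(x_i-\bar x)(y_{\pi(i)}-\bar y)^T+(y_{\pi(i)}-\bar y)(x_i-\bar x)^T\big].$$
We need three lemmas about this matrix.

**Lemma 3.1** *If $\pi$ is a product of independent random swaps, then $\mathbb E\det(uI-E_\pi)$ is real-rooted.*

**Proof** Let $B$ have the $2N$ centered vectors as columns, and let $J=\begin{bmatrix}0&I\\I&0\end{bmatrix}$. Then $E_\pi=BQJQ^TB^T$, where the permutation matrix $Q$ is a product of independent random swaps. Let $\mathcal H$ be the set of complex symmetric matrices with positive definite imaginary part. We claim that
$$h(Z)=\mathbb E\det(Z-QJQ^T)\ne0\qquad\text{for }Z\in\mathcal H .$$

This holds when $Q=I$. One more swap $\tau$ replaces $h(Z)$ by a convex combination of $h(Z)$ and $h(\tau Z\tau)$. Use an orthonormal basis whose first vector is the one reversed by $\tau$. As functions of $\zeta=Z_{11}$, these two polynomials are affine with the same slope.

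The slope is a nonzero polynomial in the complementary principal block $Z'$, and it equals $\lim_{t\to\infty}h(\mathrm it\oplus Z')/(\mathrm it)$. By Hurwitz's theorem it does not vanish when $\operatorname{Im}Z'\succ0$. The values of $\zeta$ with $Z\in\mathcal H$ form a half-plane, which is the same for $\tau Z\tau$. The two roots in $\zeta$ lie outside it, and hence so does any convex combination of them. This proves the claim.

Now take $Z=u(B^TB+\eta I)^{-1}$ with $\operatorname{Im}u>0$, and let $\eta\downarrow0$. It follows that $\mathbb E\det(uI-QJQ^TB^TB)$ is real-rooted. This polynomial differs from the required one by a power of $u$. ∎

**Lemma 3.2** *Let $K$ be symmetric, and write $p(z,w)=\det(K+zT+wW)=\sum p_{ab}z^aw^b$. For uniformly random $\pi$,*
$$\mathbb E\det(K-E_\pi)=\sum_{l=0}^{\nu}(-1)^l\binom\nu l^{-1}p_{ll}.\tag{2}$$

**Proof** We use induction on $N$. The case $N=1$ is trivial. Choose $i,j$ independently and uniformly, and condition on $\pi(i)=j$. Put $x=\sqrt{N/\nu}\,(x_i-\bar x)$ and $y=\sqrt{N/\nu}\,(y_j-\bar y)$. These vectors are independent, with mean zero and covariances $T/\nu$ and $W/\nu$.

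The remaining families have scatters $T-xx^T$ and $W-yy^T$. Also, $E_\pi$ equals $xy^T+yx^T$ plus the corresponding matrix for the remaining families. The induction hypothesis therefore applies to
$$\tilde p=\det\big(K-xy^T-yx^T+z(T-xx^T)+w(W-yy^T)\big).$$
Let $R=(K+zT+wW)^{-1}$, $\alpha=x^TRx$, $\beta=y^TRy$ and $\gamma=x^TRy$. By continuity we may assume that the inverse exists. The determinant lemma gives
$$\tilde p=p\,\big[1-z\alpha-w\beta-2\gamma+(zw-1)(\alpha\beta-\gamma^2)\big],$$
and so
$$\mathbb E\tilde p=p-(z\,\partial_zp+w\,\partial_wp)/\nu+(zw-1)\,\partial_z\partial_wp/\nu^2 .$$
The coefficient of $z^lw^l$ is $[(\nu-l)^2p_{ll}-(l+1)^2p_{l+1,l+1}]/\nu^2$. Substitute this into (2) with $\nu-1$ in place of $\nu$. Then $p_{ll}$ receives the coefficient $(-1)^l\binom\nu l^{-1}[(\nu-l)+l]/\nu$, as required. ∎

**Lemma 3.3** *Let $A=T+W\preceq I$ and $\operatorname{trace}(A)\le\kappa^2\nu$, where $0<\kappa\le1$ and $\nu\ge1$. For uniformly random $\pi$ and all $u\ge2\kappa$,*
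$$\mathbb E\det(uI-E_\pi)\ge\det(uI-\kappa A)>0 .$$

**Proof** Take $K=uI$ in Lemma 3.2. The polynomial $p$ has degree at most $\nu$ in each of $z$ and $w$. With $e_a$ the elementary symmetric polynomials in $t=(t_1,\dots,t_\nu)$, define
$$P(u,t)=\sum_{a,b}p_{ab}(u)\,\frac{e_a(t)\,e_b(t)}{\binom\nu a\binom\nu b}.$$
It has degree at most two in each $t_l$. Comparing coefficients with (2) gives
$$\mathbb E\det(uI-E_\pi)=\prod_{l=1}^\nu\big(1-\tfrac12\partial_l^2\big)P\,\Big|_{t=0}.$$

By (S3), applied twice, $P(u,t)=\det(uI+zT+wW)$ for some $z,w$ in any half-plane containing the $t_l$. The upper half-plane shows that $P$ is stable. The half-plane $\operatorname{Re}z\ge-\kappa$ shows that $P\ne0$ when $u\ge2\kappa$ and all $t_l\ge-\kappa$, because the matrix then has positive definite real part. Moreover, $P(u,-\kappa,\dots,-\kappa)=\det(uI-\kappa A)$. Thus $(2\kappa,-\kappa,\dots,-\kappa)$ is above the roots. At this point, symmetry gives
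$$\varphi_l=\operatorname{trace}\big((2\kappa I-\kappa A)^{-1}A\big)/\nu\le\kappa\qquad(1\le l\le\nu).$$

We eliminate one variable. Let $P_0$ be $P$ at $t_l=-\kappa$, and let $P_1$ be $(1-\frac12\partial_l^2)P$ at $t_l=0$. Taylor's formula gives
$$P_1/P_0=1+\kappa\varphi_l-\tfrac12(1-\kappa^2)(\varphi_l^2+\partial_l\varphi_l),$$
with the right side evaluated at $t_l=-\kappa$. By (S2), this is at least $1$ whenever $u\ge2\kappa$ and the other $t_j$ are at least $-\kappa$. For $j\ne l$, (S2) also gives
$$\partial_j(P_1/P_0)=\big(\kappa-(1-\kappa^2)\varphi_l\big)\partial_j\varphi_l-\tfrac12(1-\kappa^2)\,\partial_l^2\varphi_j\le0 .$$

Hence the same point, with coordinate $l$ omitted, is above the roots of $P_1$, and $\partial_jP_1/P_1\le\kappa$ there. By (S1), $P_1$ is stable. We may therefore repeat the step for every variable, and the value never decreases. ∎

**Proposition 3.1** *Suppose $T+W\preceq aI$ and $\operatorname{trace}(T+W)\le ar$, where $0<r\le\nu$. Put $\kappa=\sqrt{r/\nu}$. In deterministic polynomial time one can find $\pi$ such that*
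$$\|E_\pi\|\le6\kappa a,\qquad\operatorname{trace}(E_\pi)\le6\kappa ar .$$

**Proof** Scale so that $a=1$. In $R^{2m}$, define
$$\hat x_i=\big(\sqrt{2/3}\,x_i,\ \sqrt{1/3}\,x_i\big),\qquad\hat y_j=\big(\sqrt{2/3}\,y_j,\ -\sqrt{1/3}\,y_j\big).$$
The sum $\hat A$ of their scatters satisfies $\hat A\preceq(T+W)\oplus(T+W)\preceq I$ and $\operatorname{trace}(\hat A)\le r$. The diagonal blocks of the corresponding matrix $\hat E_\pi$ are $\frac23E_\pi$ and $-\frac13E_\pi$.

To each partial assignment $\pi(1),\dots,\pi(i)$, attach the average of $\det(uI-\hat E_\pi)$ over its completions. By Lemma 3.3, the polynomial of the empty assignment has all its roots below $2\kappa$. At each step, choose $\pi(i+1)$ to maximize the value at $u=2\kappa$. This value never decreases.

Consider two candidates for $\pi(i+1)$. Any mixture of their completions is obtained from the uniform completions of one of them by a random swap. By (S5), Lemma 3.1 and (S4), the chosen polynomial has its second largest root below $2\kappa$. It is positive at $2\kappa$, so its largest root is below $2\kappa$ as well.

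The final permutation therefore satisfies $\hat E_\pi\prec2\kappa I$. The diagonal blocks give $-6\kappa I\prec E_\pi\prec3\kappa I$. It also satisfies
$$\exp\!\Big(-\frac{\operatorname{trace}\hat E_\pi}{2\kappa}\Big)\ge\det\!\Big(I-\frac{\hat E_\pi}{2\kappa}\Big)\ge\det\!\Big(I-\frac{\hat A}2\Big)\ge e^{-r}.$$
Hence $\operatorname{trace}(E_\pi)=3\operatorname{trace}(\hat E_\pi)\le6\kappa r$.

Each conditional average is given by (2) for the unassigned vectors, with $K$ equal to $2\kappa I$ minus the conditional mean of $\hat E_\pi$. The coefficients $p_{ll}$ are found by interpolation in two variables. ∎

### 3.3 The partition and the discriminant criterion

Split $n$ vectors with scatter $S$ into two parts of prescribed sizes $n',n''$, with centroids $c',c''$. The scatters of the parts add up to $S-D$, where
$$D=\frac{n'n''}{n}(c'-c'')(c'-c'')^T .$$
For a uniformly random split, $\mathbb E\operatorname{trace}(D)=\operatorname{trace}(S)/(n-1)$. Call a split *good* if $\operatorname{trace}(D)$ is at most this value. Since $\operatorname{trace}(D)$ is quadratic in the membership indicators, the method of conditional expectations finds a good split in polynomial time.

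**Algorithm 1: Partition of $sb$ vectors into $s$ groups of size $b$**

1. If $b=1$, return the singletons.
2. If $b$ is even, recursively form $2s$ groups of size $b/2$. Make a good split of their sums into two families of size $s$.
3. If $b>1$ is odd, set aside $s$ vectors by a good split. Recursively divide the rest into $s$ groups of size $b-1$. The two families are the vectors set aside and the group sums.
4. Match the two families by Proposition 3.1, with $a=2$, and unite the matched groups.

We can now prove the main result.

**Theorem 3.1** *Let $sb$ vectors have scatter $S\preceq I$ with $\operatorname{trace}(S)\le r$, where $r\ge1$ and $s\ge10^4r$. In deterministic polynomial time, Algorithm 1 divides them into $s$ groups of size $b$ whose sums have a scatter $S'$ satisfying*
$$\|S'-S\|\le100\sqrt{r/s},\qquad\operatorname{trace}(S'-S)\le100\,r\sqrt{r/s}.$$

**Proof** Put $\omega=\sqrt{r/s}\le0.01$. Say that a change of scatter *costs* $e$ if its norm is at most $e$ and its trace is at most $er$. We prove by induction on $b$ that the total cost is at most $100\omega$, and at most $84\omega$ for even $b$. For $b=1$ the cost is zero.

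As long as the accumulated cost is at most $1$, the scatters involved sum to at most $2I$ and have total trace at most $2r$. Then a good split costs at most $2r/(2s-1)$, and a matching costs at most $12\sqrt{r/(s-1)}$. Together they cost less than $13\omega$.

For even $b$, the recursive call costs at most $100\omega/\sqrt2<71\omega$, so the total is below $84\omega$. For odd $b>1$, the recursive call has even group size and its input has scatter at most $S$. It costs at most $84\omega$, so the total is below $97\omega$. In both cases the accumulated cost stays below $1$. The algorithm performs $O(\log b)$ matchings. ∎

**Corollary 3.1** *Let $\lambda\ge0$ and $0<\varepsilon<1$. Suppose $b$ divides every $n_i$, and $n_i/b\ge10^4\max(r_i,1)/\varepsilon^2$. Then each class can be divided, without reference to the others, into sub-clusters of size $b$ such that the matrix (1) satisfies*
$$(1-\varepsilon)S_\lambda\preceq b\tilde S_w+\lambda I\preceq(1+\varepsilon)S_\lambda .\tag{3}$$
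*Moreover, the following hold.*

1. *If $S_\lambda\succ0$, the minimizer $\tilde G$ computed from $b\tilde S_w+\lambda I$ satisfies $F^\lambda(\tilde G)\le(1-\varepsilon^2)^{-1}\min F^\lambda$.*
2. *Suppose the data points are linearly independent. Let $G_*$ and $\tilde G_*$ be the minimizers of least Frobenius norm, subject to $H^TG=I$, of the unregularized criteria for $S_w$ and $\tilde S_w$. Then*
$$F^0(\tilde G_*)\le\frac{\varepsilon\lambda}{1-\varepsilon}\,\|G_*\|_F^2 .$$

**Proof** Apply Theorem 3.1 to each whitened class. The scatter of the group sums is $b$ times the contribution of that class to (1). Undo the whitening and add over the classes to obtain (3). Part 1 follows from Lemma 2.1.

In part 2, the ranges of $H$ and $S_w$ meet only in zero, so $S_wG_*=0$. The null space of $\tilde S_w$ contains that of $S_w$. Hence $\tilde S_w\tilde G_*=0$ and $\|\tilde G_*\|_F\le\|G_*\|_F$. Now evaluate the left inequality in (3) on the columns of $\tilde G_*$. ∎

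**Remark 3.1** If $b$ does not divide $n_i$, one may append fewer than $b$ copies of $c^{(i)}$, which leaves $S_i$ unchanged. For linearly independent data, compression in the sense of (3) requires $\lambda>0$, because at $\lambda=0$ the two matrices must have the same rank.

## 4 Differences of sub-clusters

The constant in Theorem 3.1 has not been optimized. With slightly more freedom, the best constant can be found exactly.

A *signed partition* of vectors $a_1,\dots,a_n$ divides them into groups and gives each vector a sign. Let $v_j$ be the signed sum of group $j$. In this section
$$S=\sum_ia_ia_i^T,\qquad\hat S=\sum_jv_jv_j^T .$$
For a centered class, $v_j=n_+(c_+-c)-n_-(c_--c)$, where $n_\pm$ and $c_\pm$ are the sizes and centroids of the two sub-clusters defined by the signs. Thus $\hat S$ still depends only on centroids and sizes.

We keep an upper and a lower barrier, as in [3]. Since there are no weights to adjust, we arrange for their resolvents to be martingales or approximate supermartingales. Resolvent martingales are familiar in random matrix theory [17], and shifting a barrier to bound a Frobenius norm is related to [1]. Sharp spectral bounds for other rounding problems appear in [21].

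### 4.1 Updating the barriers

**Lemma 4.1** *Let $R\succ0$ and $\Delta\succ0$, and let $D$ be symmetric. Suppose $B^TRB\preceq\Delta$ and $D\prec\Delta^{-1}$. Put $C=D(I-\Delta D)^{-1}$. Then*
$$R'=R+RBCB^TR\tag{4}$$
*satisfies $R'\succ0$ and $(R')^{-1}\preceq R^{-1}-BDB^T$.*

**Proof** By changes of coordinates, assume $R=I$ and $\Delta=I$. Then $\|B\|\le1$, so we can append rows to $B$ to obtain a matrix $\hat B$ with orthonormal columns. The matrices $I+\hat BC\hat B^T$ and $I-\hat BD\hat B^T$ are positive definite and inverse to each other. For a positive definite matrix, the inverse of a principal block is at most the corresponding block of the inverse. ∎

Fix $0<\rho<1$ and a group size $b\ge2$. Let $\mathbf 1\in R^b$ be the vector of ones, and define
$$D_\pm=\pm(\mathbf 1\mathbf 1^T-I)-\rho I,\qquad\alpha_\pm(b)=\frac{\rho}{(1\pm\rho)(b-1\mp\rho)} .$$
The eigenvalues of $D_+$ are $b-1-\rho$ and $-1-\rho$. It follows that $D_+\prec\alpha_+^{-1}I$, and that the matrix $C_+$ obtained from $D_+$ and $\Delta=\alpha_+I$ has trace zero. By symmetry, its diagonal is zero.

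The lower barrier requires a choice of $\Delta$ at each step. Call $x\in(0,\infty)^b$ *feasible* if $D_-\prec\operatorname{diag}(x)^{-1}$. Let $C(x)$ be the matrix obtained from $D_-$ and $\Delta=\operatorname{diag}(x)$.

**Lemma 4.2** *Let $0<t_1\le\alpha=\alpha_-(b)$. Then $t_1\mathbf 1$ is feasible, and $C(t_1\mathbf 1)$ has nonpositive diagonal. If $t_2>\alpha$, there is a random feasible $x\in\{t_1,t_2\}^b$ with $\mathbb E\sum_jx_j=b\alpha$ and*
$$\mathbb E\sum_{j:\,x_j=t}C_{jj}(x)\le0\qquad\text{for }t=t_1,t_2 .\tag{5}$$

**Proof** Put $\sigma=1-\rho$, $\beta=b-\sigma$, $z=\sigma\beta(\alpha-t_1)\in[0,\rho)$ and $Y=b-1+z$. Since $t_1<1/\sigma$, the point $t_1\mathbf 1$ is feasible. The eigenvalues of $D_-$ are $-\beta$ and $\sigma$. From them one finds that $C(t_1\mathbf 1)$ has diagonal entries $c=-z/w$ and off-diagonal entries $-1/w$, where
$$w=(1-\sigma t_1)(1+\beta t_1)=Y(1-z)/(\sigma\beta).$$
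The polynomial $P(x)=\det(I-\operatorname{diag}(x)D_-)$ is affine in each variable, and $C_{jj}=-\partial_jP/P$. In particular, $\partial_jP(\alpha\mathbf 1)=0$.

Suppose first that $t_2<1/\sigma$. Then every $x\in\{t_1,t_2\}^b$ is feasible. Take the product distribution with coordinate means $\alpha$, and reweight it by $P(x)/P(\alpha\mathbf 1)$, as in volume sampling. Averaging over the coordinates other than $j$ replaces them by $\alpha$, in both $P$ and $\partial_jP$. Hence each marginal is unchanged, and (5) holds with equality.

Suppose next that $t_2\ge1/\sigma$. Put $h=t_2-t_1$ and $X=\sigma\beta h$, so that $X\ge Y$. Let $q=bz/X$, which is at most $1$. Start from $t_1\mathbf 1$, and raise the first coordinate to $t_2$ with probability $q$. The mean sum is $b\alpha$.

Raising this coordinate multiplies $P$ by $1-hc\ge1$, so feasibility is kept. By the Sherman–Morrison formula, $C_{11}$ becomes $c/(1-hc)\le0$, which proves (5) for $t_2$. Each other diagonal entry increases by $h/(w^2(1-hc))$. The left side of (5) for $t_1$ is therefore
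$$(b-q)c+\frac{(b-1)qh}{w^2(1-hc)}=\frac{bz}{w}\Big[\frac{b-1}{Y+z(X-Y)}-1+\frac zX\Big]\le\frac{bz}{w}\Big[\frac{b-1+z}{Y}-1\Big]=0 .\qquad∎$$

### 4.2 The algorithm

Let $S\preceq I$, fix $0<\gamma<1$, and work in the span of the vectors. Set
$$\omega_\pm=\frac1{\rho(1\pm\rho)},\qquad b_0=\lceil4/\gamma\rceil,\qquad L=16\omega_-/\gamma,\qquad\Lambda=n^{10/9},\qquad N=n^{8/9}.$$
Choose a constant $\theta>0$ so small that, for $2\le b\le b_0$,
$$\alpha_+(b)\ge\omega_+\rho^2/(b-1)+2\theta,\qquad\alpha_-(b)\ge\omega_-\rho^2/b+4\theta .$$

Vectors with $\|a\|^2\ge\rho^2$ become singletons. Every other vector enters *pool* $b=\min(b_0,\lceil\rho^2/\|a\|^2\rceil)$, so that $\|a\|^2<\rho^2/(b-1)$. Add to pool $b$ the fewest zero vectors that make its mean squared norm at most $\rho^2/b$. This at most doubles the pool, and the added vectors are deleted at the end.

For $b<b_0$, each original member of pool $b$ has squared norm at least $\rho^2/b$. Hence the initial singletons, together with any groups of size $b$ formed within each pool $b$, number at most
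$$\operatorname{trace}(S)/\rho^2+n/b_0+b_0 .\tag{6}$$

To *retire* a vector is to remove it from its pool and make it a singleton. Write $g^\pm_{ij}=a_i^TR_\pm a_j$.

**Algorithm 2: Signed partition**

Start with $R_\pm=\omega_\pm I$, and repeat the following round.

1. In each pool $b$, retire the vectors with $g^+_{ii}>\alpha_+(b)-\theta$ or $g^-_{ii}>L$.
2. Give each pooled vector the label $\theta(\lceil g^-_{ii}/\theta\rceil+1)$. A label is *abundant* in a pool if at least $N$ members carry it. If no pool $b$ has an abundant label $t_1\le\alpha_-(b)$, retire all pooled vectors and stop.
3. Take such a pool and such a label $t_1$, and let $t_2$ be the largest abundant label of the pool. If $t_2\le\alpha_-(b)$, set $x=t_2\mathbf 1$. Otherwise draw $x$ by Lemma 4.2. Remove uniformly chosen distinct members $i_1,\dots,i_b$ with labels $x_1,\dots,x_b$.
4. If $|g^\pm_{i_ji_l}|>\theta/b$ for some $j\ne l$ and either sign, reject the draw and retire these vectors. Otherwise make them a group, with independent uniform signs. Let $B$ have the signed vectors as columns. Apply (4) to $R_+$ with $C_+$, and to $R_-$ with $C(x)$.
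5. For each sign, while $\|R_\pm\|_F^2>\Lambda$, replace $R_\pm$ by $(R_\pm^{-1}+\Lambda^{-1/2}I)^{-1}$.

**Proposition 4.1** *Let $S\preceq I$, and let $n$ be sufficiently large in terms of $\rho$ and $\gamma$. With probability at least $1/2$, Algorithm 2 gives at most $\operatorname{trace}(S)/\rho^2+\gamma n$ groups, and*
$$\pm(\hat S-S)\preceq(2\rho\pm\rho^2+\gamma)I .$$

**Proof** For an accepted draw, diagonal dominance gives $B^TR_+B\preceq\alpha_+I$ and $B^TR_-B\preceq\operatorname{diag}(x)$. Thus Lemma 4.1 applies. With $v=B\mathbf 1$, we have $BD_\pm B^T=\pm(vv^T-BB^T)-\rho BB^T$. Let $\tau_\pm I$ be the total added to $R_\pm^{-1}$ in step 5. Summing over the rounds gives
$$0\prec R_\pm^{-1}\preceq(\omega_\pm^{-1}+\rho+\tau_\pm)I\mp(\hat S-S).\tag{7}$$
It remains to bound $\tau_\pm$ and the number of retired vectors.

Implied constants below depend only on $\rho$ and $\gamma$, and estimates within a round are conditional on the past. There are at most $n$ draws. The labels lie in a fixed finite set, so the matrices $C(x)$ are bounded. Put $\eta=\Lambda^{3/2}/N^2$, so that $n\eta=N$.

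For either sign, let $y_i=\sum_hg_{ih}^2$. At the time of a draw,
$$\sum_iy_i\le\|R\|_F^2\le\Lambda,\qquad y_i\le\|R\|\,g_{ii}=O(\sqrt\Lambda)\quad\text{for pooled }i .\tag{8}$$
Hence the sum of $y_i^2$ over the pooled vectors is $O(\Lambda^{3/2})$.

*Rejections.* Each index is drawn from at least $N-b$ candidates. By (8) and Markov's inequality, a draw is rejected with probability $O(\Lambda/N^2)$. So rejections retire $O(N)$ vectors in expectation.

Given $x$ and one drawn index, the probability of rejection is $O(\sqrt\Lambda/N)$. Let $w_i\ge0$ be weights fixed before the draw, with $\sum_iw_i\le\Lambda$. By Lemma 4.2, $\mathbb E\sum_jC_{jj}(x)w_{i_j}\le0$. Removing the rejected draws gives
$$\mathbb E\Big[1_{\rm accept}\sum_jC_{jj}(x)\,w_{i_j}\Big]\le O\Big(\frac{\sqrt\Lambda}{N}\cdot\frac\Lambda N\Big)=O(\eta).\tag{9}$$

*Shifts.* Averaging (4) over the signs leaves only the diagonal of $C$. In step 4, the mean change of $\operatorname{trace}(R_+)$ is therefore zero. That of $\operatorname{trace}(R_-)$ is at most $O(\eta)$, by (9) with $w_i=\|R_-a_i\|^2$.

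A replacement in step 5 lowers an eigenvalue $\xi$ of $R_\pm$ by $\xi^2/(\sqrt\Lambda+\xi)$. Since $\sum\xi^2>\Lambda$, it lowers the trace by at least $\sqrt\Lambda/2$. The traces start at $O(n)$ and remain positive. Hence $\mathbb E\tau_\pm=O(n/\Lambda)=o(1)$.

*Retirements caused by $R_+$.* While $h$ is pooled, the changes of $g^+_{hh}$ in step 4 are martingale differences with variance $O(y_h^2/N^2)$. Summed over all $h$ and all rounds, the variance is $O(n\eta)=O(N)$. Step 5 only lowers $g^+_{hh}$, so retirement requires the martingale to gain at least $\theta$. By Chebyshev's inequality, the expected number of these retirements is $O(N)$.

*Retirements caused by $R_-$.* Fix a pool. Let $U$ be the change, in step 4, of the sum of $g^-_{hh}$ over its remaining members. Apply (9) with $w_i=\sum_{h\ne i}(g^-_{hi})^2$, where $h$ runs over that pool before the draw. The terms in which $h$ is another drawn index contribute $O(\Lambda/N^2)$ in expectation. Also, $|U|=O(\sum_jy_{i_j})$. Therefore
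$$\mathbb EU\le O(\eta),\qquad\mathbb EU^2=O(\Lambda^{3/2}/N)=O(N\eta).\tag{10}$$

The sum of $g^-_{hh}$ over all pools is nonnegative and starts at most at $\omega_-n$. It can increase only in step 4, and each retirement with $g^-_{hh}>L$ lowers it by more than $L$. The expected number of these retirements is thus at most $\gamma n/16+O(N)$.

*The final pools.* Let $\mu$ be the least multiple of $\theta$ with $\mu\ge\omega_-\rho^2/b$, so that $\mu+3\theta\le\alpha_-(b)$. Define
$$Z=\sum_{h\in\text{pool }b}(g^-_{hh}-\mu).$$
Initially $Z\le0$. A vector with label $t$ has $g^-_{hh}\in(t-2\theta,t-\theta]$, so the label determines whether $g^-_{hh}>\mu$.

Let $Z_*=(L/\theta+3)LN$. If $Z>Z_*$ after step 1, some abundant label consists of vectors with $g^-_{hh}>\mu$. In that case the removal in step 3 does not increase $Z$ in mean. This is clear if $x=t_2\mathbf 1$, and otherwise it follows from $\mathbb E\sum_jx_j=b\alpha_-(b)$.

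By (10), steps 3 and 4 together have drift at most $O(\eta)$ when $Z>Z_*$, and at most $O(1)$ in all cases. Their martingale part has total variance $O(n+nN\eta)=O(N^2)$. The only other increases of $Z$ come from retirements caused by $R_+$, and each is at most $\mu$. Start from the last round in which $Z\le Z_*$, and bound the martingale part by Doob's maximal inequality. This shows that the final value of $Z$ has expectation at most $O(N)$.

When the algorithm stops, all but $O(N)$ members of the pool have labels above $\alpha_-(b)$. Each of these contributes at least $\theta$ to $Z$, and each other member contributes at least $-\mu$. So the final pool has expected size $O(N)$.

In total, at most $\gamma n/16+o(n)$ vectors are retired in expectation. By Markov's inequality, with probability at least $1/2$, at most $\gamma n/2$ are retired and $\tau_\pm\le\gamma$. The result follows from (6) and (7). ∎

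**Theorem 4.1** *For $0<\rho<1$ and $\delta>0$ there is an $r_0$ with the following property. Let any number of vectors, in any dimension, have sum zero and satisfy $S\preceq I$ and $\operatorname{trace}(S)\le r$, where $r\ge r_0$. Then they have a signed partition into at most $r/\rho^2$ groups with*
$$\big((1-\rho)^2-1-\delta\big)I\preceq\hat S-S\preceq\big((1+\rho)^2-1+\delta\big)I .$$
*For fixed $\rho$ and $\delta$, it can be found in expected polynomial time.*

**Proof** Choose $\rho_1\in(\rho,1)$ close to $\rho$, then a small $\epsilon>0$, and let $n_1=\lceil10^4r/\epsilon^2\rceil$. Append zero vectors until the number of vectors is a multiple of $n_1$. Theorem 3.1 gives $n_1$ group sums, with total zero, whose scatter $S'$ satisfies $\|S'-S\|\le\epsilon$ and $\operatorname{trace}(S')\le(1+\epsilon)r$.

Divide these sums by $\sqrt{1+\epsilon}$ and apply Proposition 4.1 with $\rho_1$. Take $\gamma$ so small, independently of $r$, that $r/\rho_1^2+\gamma n_1\le r/\rho^2$. The combined partition satisfies
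$$\pm(\hat S-S)\preceq\big[(1+\epsilon)(2\rho_1\pm\rho_1^2+\gamma)+\epsilon\big]I .$$
This implies the claim when $\rho_1-\rho$, $\epsilon$ and $\gamma$ are small. Success can be checked, so Algorithm 2 is repeated until it succeeds. ∎

**Corollary 4.1** *Let $0<\rho<1$, $\delta>0$ and $S_\lambda\succ0$. Each class can be compressed separately to at most $\max(r_i,r_0)/\rho^2$ signed sums, where $r_0$ depends only on $\rho$ and $\delta$, so that the minimizer $\tilde G$ of the compressed criterion satisfies*
$$F^\lambda(\tilde G)\le\Big[\Big(\frac{1+\rho^2}{1-\rho^2}\Big)^2+\delta\Big]\min F^\lambda .$$

**Proof** Apply Theorem 4.1, with a smaller $\delta$, to each whitened class. Add the resulting inequalities and use Lemma 2.1. ∎

## 5 Comparison between compression methods

Let $A$ have the centered points of a class as columns. Centroids, signed sums and weighted selection all replace $A$ by $A\Omega$, where $\Omega$ has at most one nonzero entry in each row. The next theorem applies to every such $\Omega$. Its proof uses standard Gaussian concentration and the Marchenko–Pastur law [19]. Srivastava and Trevisan [18] obtained the same constant for an online version of weighted selection.

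**Theorem 5.1** *Fix $0<\rho<1$ and $\delta>0$. For all large $d$, some class in $R^d$ has a nonsingular scatter $S$ with the following property. If $\Omega$ has at most $d/\rho^2$ columns and at most one nonzero entry per row, and $\alpha S\preceq A\Omega\Omega^TA^T\preceq\beta S$ with $\alpha>0$, then*
$$\frac\beta\alpha\ge\Big(\frac{1+\rho}{1-\rho}\Big)^2-\delta .$$

**Proof** Put $s=\lfloor d/\rho^2\rfloor$, $n=\lceil d^{3/2}\rceil$, $q=\lceil d^{3/4}\rceil$ and $p=\lceil\gamma d\rceil$, with $\gamma$ a small constant. Let the points be the columns of a $d\times n$ standard Gaussian matrix $Y$. With probability tending to one, $\|S/n-I\|=o(1)$ and $\|Y\|^2\le2n$.

Let $X=Y\Omega\Omega^TY^T$ have eigenvalues $\xi_1\ge\dots\ge\xi_d$. On the hyperplane orthogonal to the centroid, $X$ and $A\Omega\Omega^TA^T$ have the same quadratic form. By interlacing, it suffices to bound $\xi_2/\xi_{d-1}$ from below.

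Pad $\Omega$ to $s$ columns. At least $d\ge q$ of them are nonzero. Scale $\Omega$ so that its $q$th longest column has length one, and shorten the longer columns to length one. Call the result $\Omega'$, and define $X'$ accordingly. Then $X-X'$ is positive semidefinite of rank below $q$, and $w=\|\Omega'\|_F^2\ge q$.

Let $f^2$ and $h^2$ be the sums of the $p$ largest and the $p$ smallest eigenvalues of $X'$. For fixed $\Omega'$, we have $X'=\sum_jw_jg_jg_j^T$, with independent standard Gaussian vectors $g_j$ and $\sum_jw_j=w$. The mean of $f^2$ is symmetric and convex in the $w_j$, and that of $h^2$ is symmetric and concave. Compare with equal weights and apply the Marchenko–Pastur law. For any $\epsilon>0$, with $\gamma$ small and $d$ large, this gives
$$\mathbb Ef^2\ge wp\big((1+\rho)^2-\epsilon\big),\qquad\mathbb Eh^2\le wp\big((1-\rho)^2+\epsilon\big).$$

Both $f$ and $h$ are 1-Lipschitz functions of $Y$. The same bounds, with $2\epsilon$, therefore hold for $f^2$ and $h^2$ except with probability $\exp(-cd^{7/4})$. Rounding the entries of $\Omega'$ toward zero to multiples of $d^{-5}$ changes $f$, $h$ and $w$ by $o(1)$. It leaves only $\exp(O(d^{3/2}\log d))$ possible matrices. By a union bound, the bounds hold with $3\epsilon$ for all $\Omega'$ at once, with probability tending to one.

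Finally, Weyl's inequalities give
$$\xi_2\ge(f^2-2n)/p,\qquad\xi_{d-1}\le h^2/(p-q-1).$$
Since $n=o(wp)$ and $q=o(p)$, the theorem follows by taking $\epsilon$ small. ∎

At $\lambda=0$ this class has effective dimension $r=d$. Taking $\rho=\varepsilon$ shows that accuracy $1\pm\varepsilon$ requires more than $r/\varepsilon^2$ columns, so Theorem 3.1 has the optimal order. The ratio of the two factors in Theorem 4.1 is also optimal, even if arbitrary weights are allowed.

The same holds for the criterion. Add a second class consisting of one point. By the equality case of Lemma 2.1, for every nonsingular compression of the first class, some position of that point forces the factor of Corollary 4.1, up to an arbitrarily small error. Consider, then, compressions of this kind that are chosen without reference to the positions of the other classes. For fixed $r/s<1$ and $r\to\infty$, their best worst-case factor at $\lambda=0$ tends to
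$$\Big(\frac{s+r}{s-r}\Big)^2 .$$

Table 1 summarizes the methods.

| Method | One column represents | Columns for accuracy $1\pm\varepsilon$ |
|---|---|---|
| K-Means [22] | a centroid | no bound (Remark 2.1) |
| Weighted selection [3, 7] | one point with its own weight | $(4+o(1))d/\varepsilon^2$, or $O(r/\varepsilon^2)$ |
| Random CountSketch [5, 16] | a signed sum | $\Omega(d^2)$ |
| Theorem 3.1 | a centroid of exactly $b$ points | $O(r/\varepsilon^2)$ |
| Theorem 4.1 | a signed sum | $(4+o(1))r/\varepsilon^2$ |

Table 1: Compression of one class of rank $d$ and effective dimension $r$. The terms $o(1)$ refer to large $d$ or $r$, followed by $\varepsilon\to0$.

## 6 Conclusions

The centroids of $O(r/\varepsilon^2)$ suitably chosen sub-clusters of equal size preserve, up to a known scale, the regularized scatter of any class of effective dimension $r$. This gives the centroid approximation of generalized discriminant analysis a worst-case guarantee, with an optimal order for the number of centroids. With differences of sub-cluster sums, the asymptotically best distortion is attained as well.

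Two questions remain open. We have not determined the best constant for unsigned sub-clusters of equal size. Also, our algorithms cost more than one exact GSVD, so they reduce the size of the problem but not the time to solve it once. It would be useful to find such partitions at a cost comparable to that of K-Means.

## References

[1] Z. Allen-Zhu, Z. Liao, and L. Orecchia. Spectral sparsification and regret minimization beyond matrix multiplicative updates. *STOC*, 2015.

[2] N. Anari and S. Oveis Gharan. The Kadison–Singer problem for strongly Rayleigh measures and applications to asymmetric TSP. arXiv:1412.1143, 2014.

[3] J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 41, 2012.

[4] M. Boedihardjo, T. Strohmer, and R. Vershynin. Covariance's loss is privacy's gain: computationally efficient, private and accurate synthetic data. *Found. Comput. Math.*, 24, 2024.

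[5] K. L. Clarkson and D. P. Woodruff. Low rank approximation and regression in input sparsity time. *STOC*, 2013.

[6] M. B. Cohen. Ramanujan graphs in polynomial time. *FOCS*, 2016.

[7] M. B. Cohen, J. Nelson, and D. P. Woodruff. Optimal approximate matrix product in terms of stable rank. *ICALP*, 2016.

[8] C. Hall, D. Puder, and W. F. Sawin. Ramanujan coverings of graphs. *Adv. Math.*, 323, 2018.

[9] A. Jadbabaie, A. Saberi, and S. Sra. Kadison–Singer partitions and Bilu–Linial graph signings in polynomial time. arXiv:2609.23855, 2026.

[10] V. Jain, A. Sah, and M. Sawhney. Optimal minimization of the covariance loss. *IEEE Trans. Inform. Theory*, 69, 2023.

[11] R. Kyng, K. Luh, and Z. Song. Four deviations suffice for rank 1 matrices. *Adv. Math.*, 375, 2020.

[12] Y. Li, H. Lin, S. Liu, A. Vakilian, and D. P. Woodruff. Learning the positions in CountSketch. arXiv:2306.06611, 2023.

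[13] A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families I: bipartite Ramanujan graphs of all degrees. *Ann. of Math.*, 182, 2015.

[14] A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.*, 182, 2015.

[15] A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families IV: bipartite Ramanujan graphs of all sizes. *SIAM J. Comput.*, 47, 2018.

[16] J. Nelson and H. L. Nguyen. Sparsity lower bounds for dimensionality reducing maps. *STOC*, 2013.

[17] P. von Soosten and S. Warzel. Random characteristics for Wigner matrices. *Electron. Commun. Probab.*, 24, 2019.

[18] N. Srivastava and L. Trevisan. An Alon–Boppana type bound for weighted graphs and lowerbounds for spectral sparsification. *SODA*, 2018.

[19] G. W. Anderson, A. Guionnet, and O. Zeitouni. *An Introduction to Random Matrices*. Cambridge University Press, 2010.

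[20] D. G. Wagner. Multivariate stable polynomials: theory and applications. *Bull. Amer. Math. Soc.*, 48, 2011.

[21] R. Wang, L. C. Lau, and H. Zhou. Derandomizing matrix concentration inequalities from free probability. arXiv:2601.08111, 2026.

[22] J. Ye, R. Janardan, C. H. Park, and H. Park. A new optimization criterion for generalized discriminant analysis on undersampled problems. Technical Report TR 03-026, University of Minnesota, 2003.
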